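\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,theorem,natbib}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{An Approximation Scheme and New Exact Solutions for the Booby Trap Search Game on the Complete Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In the booby trap search game of Lidbetter and Lin, $n$ boxes hold known positive rewards and a {\em Hider} traps $k$ of them. A {\em Searcher} opens a set of boxes, and wins its total reward if it is free of traps and nothing otherwise. On the complete hypergraph, where any set may be opened, the value is NP-hard to compute, and the game has been solved for equal rewards, for $k=1$, for $k=n-1$, and for $n=4$, $k=2$. We give an approximation scheme on this hypergraph for all $n$, $k$ and rewards: strategies for both players that are optimal to within a factor $1+\eps$ can be found with $O(n\log^2 n)+2^{O(\eps^{-3})}$ arithmetic operations. The same holds if the Searcher may open any set of at most $D$ boxes, for any $D$. On the complete hypergraph we also find the value and an optimal Searcher strategy in closed form when $k=n-2$, for every $n\ge3$. Lastly, we disprove the conjecture that some optimal Searcher strategy chooses the sets in its support with probabilities inversely proportional to their rewards. On the complete hypergraph, this property holds for all positive rewards if and only if $k\in\{1,n-2,n-1\}$.
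\end{abstract}

\newpage

\section{Introduction}
\label{sec:introduction}

The following zero-sum game was introduced by \cite{LL20}. Each box $i\in[n]\equiv\{1,\ldots,n\}$ holds a reward $r_i$, and we assume throughout that $r_1\ge\cdots\ge r_n>0$. The Hider places booby traps in a set $H$ of $k$ boxes, where $1\le k\le n-1$. Without seeing $H$, the Searcher opens a set $S$ of boxes, which must be a hyperedge of a given hypergraph on $[n]$. We call $S$ {\em safe} if $S\cap H=\emptyset$. With $r(S)\equiv\sum_{i\in S}r_i$, the payoff to the Searcher is
\[
R(S,H)=
\begin{cases}
r(S), & \text{if $S$ is safe},\\
0, & \text{otherwise}.
\end{cases}
\]
We use $R$ also for the expected payoff of mixed strategies, and we write $V$ for the value of the game.

The game describes a mission, such as a reconnaissance flight over several sites, in which a single mishap forfeits everything gathered. It is natural to limit the number of sites that can be visited. For $1\le D\le n$, let $G_D$ be the hypergraph whose hyperedges are all the sets of at most $D$ boxes. On $G_1$ the Searcher opens a single box, and $G_n$ is the {\em complete hypergraph}.

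Call a Searcher strategy {\em reciprocal} if it chooses each set $S$ in its support with probability proportional to $1/r(S)$. \cite{LL20} prove that the value on $G_1$ is $\max_{k\le t\le n}\,(t-k)/\sum_{i\le t}1/r_i$, and that a reciprocal strategy is optimal. This also settles the case $k=n-1$ on the complete hypergraph, where they solve three further cases: equal rewards, $k=1$, and $n=4$ with $k=2$. Their solution for $k=1$ shows that computing $V$ is NP-hard. For the remaining cases on the complete hypergraph they give an upper and a lower bound whose ratio, $r([n])/r([n]\setminus[k])$, can be arbitrarily large. They conjecture that on every hypergraph some reciprocal strategy is optimal.

Later work has turned to continuous search spaces, a central topic in the theory of search games \citep{AG03}. \cite{LL24} study the game in Euclidean space and on networks, where the Searcher must choose a connected set. \cite{Rostami} solves the network game with one trap on trees, and bounds the loss from using a single partition on other networks. Two other related models each lack one feature of the game. In that of \cite{CW25}, which can be solved in linear time, a trap cancels only the reward of its own box. In that of \cite{GR17}, which has a fully polynomial approximation scheme, one failure cancels everything, but the boxes fail independently with known probabilities.

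Our main result, Theorem~\ref{th:main} in Section~\ref{sec:general}, solves the game on $G_D$ to within a factor $1+\eps$, for every $n$, $k$ and $D$ and all positive rewards. For fixed $\eps$, it uses a number of operations nearly linear in $n$, even though both players may have exponentially many pure strategies. Before that, Section~\ref{sec:complete} gives three exact results on the complete hypergraph. We extend the formula for $n=4$, $k=2$ to all $n\ge3$ with $k=n-2$, we give a sufficient condition for opening one box to be optimal, and we show that the conjecture fails, for suitable rewards, exactly when $2\le k\le n-3$. Section~\ref{sec:conclusion} lists some open questions.

\section{The game on the complete hypergraph}
\label{sec:complete}

It is convenient to describe a Searcher strategy $p$ by the products $p(S)r(S)$, as \cite{Rostami} does for one trap.

\begin{lemma}
\label{le:LP}
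The number $1/V$ is the minimum of the cost $\sum_S w_S/r(S)$ over all weights $w_S\ge0$ on the nonempty sets of boxes such that $\sum_{S:\,S\cap H=\emptyset}w_S\ge1$ for every Hider strategy $H$.
\end{lemma}
\textit{Proof.}
If $w$ is feasible and has cost $C$, then the strategy $p(S)=w_S/(C\,r(S))$ guarantees $1/C$. Conversely, $V>0$, and if $p$ is optimal then the weights $w_S=p(S)r(S)/V$ are feasible and cost at most $1/V$.
\hfill $\Box$

\subsection{The case with $k=n-2$ booby traps}

Let $n\ge3$ and $k=n-2$, so that exactly two boxes are safe. Consider three reciprocal strategies. For $n=4$ they are the strategies with the same names in \cite{LL20}.
\begin{enumerate}
\item Strategy A uses the $n$ singletons. Two of these sets are always safe, so it guarantees
\[
V_A\equiv 2\Big(\sum_{i=1}^n\frac1{r_i}\Big)^{-1}.
\]
\item Strategy B uses $\{1\},\ldots,\{n-2\}$ and $\{n-1,n\}$. At least one of these sets is always safe, so it guarantees
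\[
V_B\equiv\Big(\sum_{i=1}^{n-2}\frac1{r_i}+\frac1{r_{n-1}+r_n}\Big)^{-1}.
\]
\item Strategy C uses $\{i\}$ and $\{i,n\}$ for all $i<n$. Two of these sets are always safe, so it guarantees
\[
V_C\equiv 2\Big(\sum_{i=1}^{n-1}\Big(\frac1{r_i}+\frac1{r_i+r_n}\Big)\Big)^{-1}.
\]
\end{enumerate}
We will show that no further strategy is needed, however large $n$ is.

Write $x_i=w_{\{i\}}$ and $z^+=\max\{z,0\}$. The constraints in Lemma~\ref{le:LP} become $x_i+x_j+w_{\{i,j\}}\ge1$ for $i<j$. Nothing is gained by taking $x_i>1$, so $1/V$ is the minimum over $x\in[0,1]^n$ of
\[
f(x)\equiv\sum_i\frac{x_i}{r_i}+\sum_{i<j}\frac{(1-x_i-x_j)^+}{r_i+r_j}.
\]
The next lemma is an analogue of the half-integrality of fractional vertex covers \citep{NT74}, and it has a standard rounding proof.

\begin{lemma}
\label{le:half}
The function $f$ has a minimizer in $\{0,\frac12,1\}^n$.
\end{lemma}
\textit{Proof.}
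Let $x$ be a minimizer, and let $\theta$ be uniform on $(0,\frac12)$. Put $X_i=0$ if $x_i<\theta$, put $X_i=1$ if $x_i>1-\theta$, and put $X_i=\frac12$ otherwise. Then $\E X_i=x_i$. If $x_i+x_j\le1$, then $X_i=1$ forces $X_j=0$ and $X_j=1$ forces $X_i=0$, so $X_i+X_j\le1$. In the same way, $x_i+x_j\ge1$ implies $X_i+X_j\ge1$. Hence $\E(1-X_i-X_j)^+=(1-x_i-x_j)^+$, and $\E f(X)=f(x)$.
\hfill $\Box$

\begin{theorem}
\label{th:n-2}
Consider the game on the complete hypergraph with $n\ge3$ and $k=n-2$. Its value is $\max\{V_A,V_B,V_C\}$, and whichever of the strategies A, B, C attains the maximum is optimal for the Searcher.
\end{theorem}
\textit{Proof.}
We need only show that $V\le\max\{V_A,V_B,V_C\}$. Both sides are continuous in the rewards, so we may assume that the rewards are distinct. Let $x\in\{0,\frac12,1\}^n$ minimize $f$. A small increase or decrease of $x_i$ cannot lower $f$, which gives
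\begin{align}
\sum_{j\ne i:\ x_i+x_j<1}\frac{r_i}{r_i+r_j}&\le1 \qquad\text{if } x_i<1, \label{eq:up}\\
\sum_{j\ne i:\ x_i+x_j\le1}\frac{r_i}{r_i+r_j}&\ge1 \qquad\text{if } x_i>0. \label{eq:down}
\end{align}
Each term is less than $1$, and it exceeds $\frac12$ exactly when $r_i>r_j$. Let $Z=\{i:x_i=0\}$. If $|Z|\ge3$, then \eqref{eq:up} fails for the most valuable box of $Z$. Two cases remain.
\begin{enumerate}
\item Suppose $|Z|\le1$. By \eqref{eq:down}, no coordinate of $x$ equals $1$. If $Z=\emptyset$, then $f(x)=1/V_A$. If $Z=\{a\}$ with $a\ne n$, then \eqref{eq:up} for $i=a$ and \eqref{eq:down} for $i=n$ give
\[
\sum_{j=1}^n\frac{r_a}{r_a+r_j}\le\frac32\le\sum_{j=1}^n\frac{r_n}{r_n+r_j},
\]
which contradicts $r_a>r_n$. If $Z=\{n\}$, then $f(x)=1/V_C$.

\item Suppose $Z=\{a,b\}$, with $r_a>r_b$. If $x_i=\frac12$ for some $i$, then \eqref{eq:up} for box $a$ has terms for $b$ and $i$, and so forces $r_i>r_a$. But then the terms for $a$ and $b$ violate \eqref{eq:up} for box $i$. Therefore $x_i=1$ for all $i\notin Z$, and
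\[
f(x)=\sum_{i=1}^n\frac1{r_i}-\Big(\frac1{r_a}+\frac1{r_b}-\frac1{r_a+r_b}\Big).
\]
The expression in parentheses decreases in both $r_a$ and $r_b$, so $f(x)\ge1/V_B$.
\end{enumerate}
In each case $V=1/f(x)\le\max\{V_A,V_B,V_C\}$.
\hfill $\Box$

\subsection{A case in which one box is enough}

Here and in Section~\ref{sec:general}, the Hider chooses safe boxes by the following sampling method.

\begin{lemma}
\label{le:sample}
\citep{Srinivasan} Let $L$ be a finite set, and let the numbers $u_i\in[0,1]$, $i\in L$, have an integer sum $j$. One can sample in linear time a set $Q\subseteq L$ of exactly $j$ elements such that $\Pr(S\subseteq Q)\le\prod_{i\in S}u_i$ for every $S\subseteq L$.
\end{lemma}

\begin{proposition}
\label{prop:one}
Let $V_0=(n-k)/\sum_{i=1}^n1/r_i$, and suppose that $V_0/r_{n-1}+V_0/r_n\le1$. On any hypergraph that contains all the singletons, the value is $V_0$, and the reciprocal strategy on the $n$ singletons is optimal.
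\end{proposition}
\textit{Proof.}
Exactly $n-k$ singletons are safe, so this strategy guarantees $V_0$. Let the Hider choose the safe boxes by Lemma~\ref{le:sample} with $u_i=V_0/r_i$. By assumption, $u_i+u_j\le1$ whenever $i\ne j$. A nonempty set $S$ earns at most $r(S)\prod_{i\in S}u_i=V_0\,g(S)$, where $g(S)=\sum_{i\in S}\prod_{j\in S\setminus\{i\}}u_j$. Singletons have $g=1$. If $g(S)\le1$, $j\in S$ and $l\notin S$, then
\[
g(S\cup\{l\})=u_l\,g(S)+\prod_{i\in S}u_i\le u_l+u_j\le1.
\]
By induction, no set earns more than $V_0$.
\hfill $\Box$

\subsection{The conjecture on reciprocal strategies}

The optimal strategies found so far are all reciprocal. Now take $k=2$ and the rewards $(2,1,1,1,1)$. The Searcher guarantees $3/4$ by opening box 1 with probability $1/4$ and each pair of the other boxes with probability $1/8$. These seven sets all have reward $2$, so the strategy is not reciprocal. We will see that it is optimal and that no reciprocal strategy is.

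\begin{theorem}
\label{th:conj}
Fix $n$ and $k$. The game on the complete hypergraph has a reciprocal optimal strategy for every choice of positive rewards if and only if $k\in\{1,n-2,n-1\}$.
\end{theorem}
\textit{Proof.}
For $k=1$, \cite{LL20} prove that it is optimal to split the boxes into two sets $S$ and $\bar S$ with rewards as close as possible, and to open them with probabilities $r(\bar S)/r([n])$ and $r(S)/r([n])$, respectively. This strategy is reciprocal. For $k=n-1$, no set of two or more boxes is ever safe, so their reciprocal solution on $G_1$ applies. Theorem~\ref{th:n-2} covers $k=n-2$.

Suppose now that $2\le k\le n-3$. Put $N=n-k+1\ge4$ and $s=\lfloor N/2\rfloor$, and for $\pi\in(0,1)$ define
\[
\phi(t)=\frac{t(N-t)}{N}\Big(1-\frac{\pi t}{N-1}\Big),\qquad M=\frac{(k-1)\,\phi(s)}{\pi}.
\]
Over $t\in\{0,\ldots,N\}$, the first factor of $\phi$ is largest at $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and the second is strictly decreasing. We can therefore fix $\pi$ so small that $s$ is the only maximizer of $\phi$ on this set and $M\ge N$. Take $k-1$ {\em rich} boxes with reward $M$ and $N$ {\em unit} boxes with reward $1$.

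We first solve this game. Let $q$ be the following Hider strategy, in which boxes are selected uniformly and the two selections in the second branch are independent. With probability $1-\pi$, he traps all the rich boxes and one unit box. With probability $\pi$, he traps all but one of the rich boxes and a pair of unit boxes. Against $q$, a set of $t$ unit boxes earns $\phi(t)$, and a single rich box earns $M\pi/(k-1)=\phi(s)$. A rich box together with $t\ge1$ unit boxes earns at most
\[
(M+t)\Big(1-\frac tN\Big)\frac{\pi}{k-1}<\frac{M\pi}{k-1},
\]
because $M\ge N$. A set containing two rich boxes earns nothing. So the best responses to $q$ are exactly the rich singletons and the sets of $s$ unit boxes, and they earn $\phi(s)$.

Give weight $w_S=s/(N-1)$ to each rich singleton and $w_S=1/\binom{N-1}{s}$ to each set of $s$ unit boxes. Let $p(S)=c\,w_S/r(S)$, where $c$ is a normalizing constant. If $H$ leaves $j$ rich boxes safe, then it contains $j+1$ unit boxes, and
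\[
R(p,H)=c\left(\frac{js}{N-1}+\binom{N-1-j}{s}\Big/\binom{N-1}{s}\right).
\]
The last ratio is the probability that a random $s$-subset of $N-1$ points misses $j$ given points. It is at least $1-js/(N-1)$, with equality for $j=0$ and $j=1$. Hence $p$ guarantees $c$, and $c=R(p,q)=\phi(s)$. It follows that $p$ and $q$ are optimal.

Suppose that a reciprocal strategy, which chooses each $S$ in a family $\mathcal S$ with probability $\lambda/r(S)$, is also optimal. Its payoff against $H$ is $\lambda$ times the number of safe members of $\mathcal S$. Because $q$ is optimal, $\mathcal S$ consists of best responses to $q$, and every $H$ in the support of $q$ leaves exactly $\mu\equiv V/\lambda$ members of $\mathcal S$ safe. In particular, $\mu$ is a positive integer.

Let $\mathcal F$ consist of the members of $\mathcal S$ made of $s$ unit boxes. Let $b=1$ if $\{1\}\in\mathcal S$ and $b=0$ otherwise. Each unit box $i$ is omitted by exactly $\mu$ members of $\mathcal F$. By considering the Hider strategies that leave box 1 safe, we see that each pair of unit boxes $i,i'$ is omitted by exactly $\mu-b$ members of $\mathcal F$. Thus exactly $b$ members omit $i$ and contain $i'$. Summing over $i'\ne i$ gives $\mu s=b(N-1)$, so $b=1$ and $\mu=(N-1)/s$.

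If $N$ is even, then $\mu=2-2/N$, which is not an integer. If $N$ is odd, then $N\ge5$ and $\mu=2$. Counting omissions gives $|\mathcal F|(N-s)=2N$, so $|\mathcal F|=4N/(N+1)$, which lies strictly between $3$ and $4$. Either way we have a contradiction.
\hfill $\Box$

\bigskip

The five-box example is the case $k=2$, $N=4$, $\pi=3/8$, for which $M=2$ and $(\phi(1),\phi(2),\phi(3))=(21/32,\,3/4,\,15/32)$. The condition $M\ge N$ served only to exclude sets containing both kinds of box. Here such sets earn $9/16$, $1/4$ or $0$, so the proof applies. By Theorem~\ref{th:conj}, there is no counterexample on the complete hypergraph with fewer than five boxes.

\section{The game with any number of booby traps}
\label{sec:general}

We now allow any $k$, and any limit $D$ on the number of boxes opened. Since the value is NP-hard to compute, we look for strategies that are nearly optimal.

\begin{theorem}
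\label{th:main}
Consider the game on $G_D$, with any positive rewards, $1\le k\le n-1$ and $1\le D\le n$. Given $\eps\in(0,1)$, a deterministic algorithm finds mixed strategies $p$ and $q$, described by explicit sampling rules, such that
\[
\max_{|S|\le D}R(S,q)\le(1+\eps)\min_{|H|=k}R(p,H).
\]
It also finds $V$ to within a factor $1+\eps$. It uses $O(n\log^2n)+2^{O(\eps^{-3})}$ arithmetic operations and comparisons, where the implied constants are absolute.
\end{theorem}

Some restriction on the hypergraph is unavoidable. On a graph, $V=0$ exactly when there is a vertex cover of size $k$, so approximating $V$ to within any factor is NP-hard.

The proof reduces the game to a matrix game whose size is bounded in terms of $\eps$ alone. Small boxes are gathered into bundles and rewards are rounded, in the tradition of approximation schemes for scheduling \citep{HS87}. Large boxes are replaced by one Searcher strategy, which opens just one of them. The main difficulty is that the Hider may correlate his traps. In the reduced game he could occasionally leave a great many boxes safe, and this could be exploited by a set of boxes that the reduced game omits. We will show that such choices have small total probability, and that once they are removed, no omitted set earns much more than the sets we keep.

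It is enough to obtain the factor $1+O(\eps)$. We may therefore assume that $1/\eps$ is an integer and that $\eps$ is below a suitable absolute constant, in particular $\eps\le10^{-3}$.

\subsection{The reduced game}

Fix a number $v>0$, which will serve as an estimate of $V$. Call box $i$
\[
\text{{\em large} if } r_i\ge v/\eps^2,\qquad
\text{{\em medium} if } \eps^4v\le r_i<v/\eps^2,\qquad
\text{{\em small} if } \eps v/D\le r_i<\eps^4v.
\]
Every other box has reward below $\eps v/D$ and is {\em discarded}. Go through the small boxes in order and group them into {\em bundles} of consecutive boxes, closing each bundle as soon as its reward reaches $\eps^4v$. An unfinished last bundle is also discarded. The discarded boxes in any hyperedge are worth at most $\eps v+\eps^4v\le2\eps v$ in total. Each bundle $B$ satisfies
\begin{equation}
\eps^4v\le r(B)\le2\eps^4v,\qquad |B|\le2\eps^3D.
\label{eq:bundle}
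\end{equation}

An {\em item} is a bundle or a set consisting of one medium box. For each item $B$, round $r(B)$ down to the nearest number $\rho$ of the form $\eps^4v(1+\eps)^a$. Round $|B|$ down to the nearest number $\sigma$ that is $0$ or of the form $\eps^{12}D(1+\eps)^b$. Here $a$ and $b$ are nonnegative integers. Then
\begin{equation}
\rho\le r(B)\le(1+\eps)\rho,\qquad \sigma\le|B|\le(1+\eps)\sigma+\eps^{12}D.
\label{eq:round}
\end{equation}
Items with the same pair $(\rho,\sigma)$ form a {\em class}. Number the nonempty classes $c=1,\ldots,m$, and let class $c$ have $n_c$ items and the pair $(\rho_c,\sigma_c)$. Since $\eps^4v\le\rho_c\le v/\eps^2$ and $\sigma_c\le D$, we have $m=O(\eps^{-2}\log^2(1/\eps))$. We may thus assume that $m\le\eps^{-3}$.

For a vector $s=(s_1,\ldots,s_m)$, write $|s|=\sum_cs_c$ and $\rho(s)=\sum_cs_c\rho_c$. A {\em pattern} is an integer vector $s$ with $0\le s_c\le n_c$ and $\sum_cs_c\sigma_c\le(1+\eps)D$. It records how many items the Searcher takes from each class. Put $d=\eps^{-8}$, and call a pattern {\em short} if $s_c<2d$ for all $c$. A short pattern satisfies
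\begin{equation}
|s|\le2\eps^{-11},\qquad \rho(s)\le2\eps^{-13}v.
\label{eq:short}
\end{equation}

An {\em allocation} is an integer vector $h$ with $0\le h_c\le n_c$ and $|h|\le k$, in which each $h_c$ is a multiple of $\lceil\eps^{26}n_c\rceil$. It records how many items the Hider traps in each class. Let $L$ be the set of large boxes. If he uses his remaining traps on $L$, the number of large boxes left safe is
\[
j(h)\equiv(|L|-k+|h|)^+.
\]
Let $\lambda=(\sum_{i\in L}1/r_i)^{-1}$, or $\lambda=0$ if $L$ is empty. For integers $0\le a,b\le n_c$, let
\begin{equation}
P_c(a,b)\equiv\binom{n_c-b}{a}\Big/\binom{n_c}{a}=\prod_{t=0}^{a-1}\Big(1-\frac{b}{n_c-t}\Big)^+.
\label{eq:P}
\end{equation}
This is the probability that a set of $a$ items and a set of $b$ items of class $c$ are disjoint, when either one is fixed and the other is uniformly random.

The {\em reduced game} has a row for each short pattern, one more row denoted by $*$, and a column for each allocation. Its payoffs are
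\[
A(s,h)=\rho(s)\prod_{c=1}^mP_c(s_c,h_c),\qquad A(*,h)=\min\{\lambda j(h),\,v/\eps\}.
\]
We use the same formula for $A(s,h)$ when the pattern $s$ is not short. There are at most $(2d)^m+1$ rows and $(\eps^{-26}+1)^m$ columns. Both numbers are $2^{O(\eps^{-2}\log^3(1/\eps))}$, and hence $2^{O(\eps^{-3})}$.

\subsection{A strategy for the Searcher}

\begin{lemma}
\label{le:searcher}
A mixed row strategy that guarantees at least $W$ in the reduced game yields a Searcher strategy on $G_D$ that guarantees at least $(W-\eps v)/(1+5\eps)$.
\end{lemma}
\textit{Proof.}
The Searcher draws a row. If it is $*$, she opens box $i\in L$ with probability $\lambda/r_i$, or nothing if $L$ is empty. If it is a pattern $s$, she picks $s_c$ items uniformly from each class $c$, independently across classes. With $U$ the union of these items, she opens the $\min\{D,|U|\}$ most valuable boxes of $U$. By \eqref{eq:round} and \eqref{eq:short},
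\[
|U|\le(1+\eps)^2D+2\eps D\le(1+5\eps)D,
\]
so the boxes she opens are worth at least $\rho(s)/(1+5\eps)$.

Fix a Hider strategy $H$. Let $\hat h_c$ be the number of items of class $c$ that meet $H$, and round it down to a multiple $h_c$ of $\lceil\eps^{26}n_c\rceil$. Then $\hat h_c-h_c\le\eps^{26}n_c$ and $|h|\le k-|H\cap L|$. So $h$ is an allocation, and at least $j(h)$ large boxes are safe. Row $*$ therefore earns at least $\lambda j(h)\ge A(*,h)$.

For a short pattern $s$, single out $h_c$ of the trapped items in each class $c$, and apply the union bound to the other $\hat h_c-h_c$. This gives
\[
\Pr(U\text{ is safe})\ge\prod_cP_c(s_c,h_c)-\sum_c\frac{s_c(\hat h_c-h_c)}{n_c}\ge\prod_cP_c(s_c,h_c)-2\eps^{15}.
\]
By \eqref{eq:short}, $2\eps^{15}\rho(s)\le\eps v$, so row $s$ earns at least $(A(s,h)-\eps v)/(1+5\eps)$. Averaging over the rows proves the lemma.
\hfill $\Box$

\subsection{A strategy for the Hider}

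The Searcher is free to open only part of a bundle. To deal with this, we first compare the share of reward she takes from each item with the number of boxes she opens.

\begin{lemma}
\label{le:size}
Let $|S|\le D$, and let $x_B=r(S\cap B)/r(B)$ for each item $B$. Then $\sum_Bx_B|B|\le(1+2\eps^3)D$.
\end{lemma}
\textit{Proof.}
If $B$ consists of a medium box, then $x_B|B|=|S\cap B|$. If $B$ is a bundle, let $a_B$ and $b_B$ be its smallest and largest rewards. Since $|B|/r(B)\le1/a_B$ and $|S\cap B|\ge r(S\cap B)/b_B$,
\[
x_B|B|-|S\cap B|\le r(S\cap B)\Big(\frac1{a_B}-\frac1{b_B}\Big)\le2\eps^4v\Big(\frac1{a_B}-\frac1{b_B}\Big).
\]
Bundles consist of consecutive small boxes, so the intervals $[1/b_B,1/a_B]$ have disjoint interiors and lie in $[0,D/(\eps v)]$. The right-hand sides therefore sum to at most $2\eps^3D$.
\hfill $\Box$

\begin{lemma}
\label{le:hider}
A mixed column strategy that holds every row of the reduced game to at most $W$, where $W\le v$, yields a Hider strategy that holds every hyperedge of $G_D$ to at most $W+25\eps v$.
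\end{lemma}
\textit{Proof.}
Let $e_c$ be the $c$th unit vector. Call an allocation $h$ {\em good} if
\begin{enumerate}
\item[(a)] $\lambda j(h)<v/\eps$, and
\item[(b)] $P_c(d,h_c)\le\frac12$ for every class $c$ such that $de_c$ is a pattern.
\end{enumerate}
Draw $h$ from the column strategy. By Markov's inequality applied to row $*$, condition (a) fails with probability at most $\eps$. If $de_c$ is a pattern, then it is short, and $A(de_c,h)\ge\eps^{-4}v\,P_c(d,h_c)$. So (b) fails for this class with probability at most $2\eps^4$. As $m\le\eps^{-3}$, the allocation is good with probability at least $1-3\eps$.

From now on, let $h$ be drawn conditionally on being good. The payoffs are nonnegative, so every row is held to at most
\[
W_1\equiv W/(1-3\eps).
\]

Given $h$, the Hider makes the following choices independently. In each class $c$ he {\em marks} a uniformly random set of $h_c$ items. In each marked item $B$ he sets one trap, choosing box $i$ with probability $r_i/r(B)$, as in the solution for $k=1$ of \cite{LL20}. He chooses $j(h)$ large boxes to leave safe by Lemma~\ref{le:sample}, with
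\[
u_i=\lambda j(h)/r_i,\qquad i\in L,
\]
and traps the other large boxes. The $u_i$ sum to $j(h)$, and $u_i\le\eps$ by (a). He has used $|h|+|L|-j(h)\le k$ traps. Any spare traps are placed arbitrarily. They can only lower the payoff, so we ignore them.

Let $\mathcal M$ be the collection of marked items. Call a collection $\mathcal T$ of items {\em light} if it contains at most $(1+\eps)D$ boxes in all, and write $r(\mathcal T)$ for its total reward. We bound the Searcher's payoff in three steps.

\medskip
\noindent{\em Step 1: whole items.} We claim that every light collection $\mathcal T$ satisfies
\begin{equation}
r(\mathcal T)\Pr(\mathcal T\cap\mathcal M=\emptyset)\le(1+\eps)W_1.
\label{eq:whole}
\end{equation}
Let $s_c$ count the items of class $c$ in $\mathcal T$. By \eqref{eq:round}, $s$ is a pattern and the left-hand side of \eqref{eq:whole} is at most $(1+\eps)\,\E A(s,h)$. Suppose that $s_c\ge2d$ for some $c$. Then $de_c$ and $s-de_c$ are patterns. The factors in \eqref{eq:P} are nonincreasing in $t$, so (b) gives
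\[
P_c(s_c,h_c)\le P_c(s_c-d,h_c)\,P_c(d,h_c)\le\tfrac12P_c(s_c-d,h_c).
\]
Also $\rho(s)\le2\rho(s-de_c)$. Hence $A(s,h)\le A(s-de_c,h)$ for every good $h$. Repeating this reduction leads to a short pattern, so $\E A(s,h)\le W_1$, and the claim follows.

\medskip
\noindent{\em Step 2: parts of items.} We claim that every set $S$ of at most $D$ boxes, all belonging to items, satisfies
\begin{equation}
r(S)\Pr(S\text{ is safe})\le W_2\equiv\frac{1+\eps}{1-16\eps}\,W_1+2\eps^4v.
\label{eq:part}
\end{equation}
Define $x_B$ as in Lemma~\ref{le:size}, and note that $x_B\in\{0,1\}$ unless $B$ is a bundle. Given $\mathcal M$, the set $S$ is safe with probability $\Pi\equiv\prod_{B\in\mathcal M}(1-x_B)$, so its expected payoff is
\begin{equation}
\Pi\sum_{B\in\mathcal M}x_B\,r(B)+\Pi\sum_{B\notin\mathcal M}x_B\,r(B).
\label{eq:two}
\end{equation}
A marked item that is not a bundle has $\Pi x_B=0$. Writing $z=\sum_{B\in\mathcal M}x_B$ and using \eqref{eq:bundle}, we see that the first term of \eqref{eq:two} is at most $2\eps^4v\,z\exp(-z)\le2\eps^4v$.

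For the second term, form a random collection $\mathcal T$ by including each item $B$ with probability $x_B$, independently of the other items and of the Hider's choices. Fix $\mathcal M$ and $B\notin\mathcal M$. The event that $B\in\mathcal T$ and $\mathcal T\cap\mathcal M=\emptyset$ has probability $\Pi x_B$. Suppose that this is positive, and condition on the event. The number of boxes in $\mathcal T$ is still a sum of independent variables, and only bundles contribute to its variance. By Lemma~\ref{le:size} and \eqref{eq:bundle}, its mean is at most
\[
(1+2\eps^3)D+(1-x_B)|B|\le(1+4\eps^3)D\le(1+\eps/2)D,
\]
and its variance is at most $2\eps^3D\cdot(1+2\eps^3)D\le4\eps^3D^2$. By Chebyshev's inequality, $\mathcal T$ is light with conditional probability at least $1-16\eps$. Multiplying by $\Pi x_B\,r(B)$ and summing over $B\notin\mathcal M$, we obtain
\[
(1-16\eps)\,\Pi\sum_{B\notin\mathcal M}x_B\,r(B)\le
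\E\big[\,r(\mathcal T)\,\mathbf 1\{\mathcal T\text{ is light},\ \mathcal T\cap\mathcal M=\emptyset\}\ \big|\ \mathcal M\,\big].
\]
Since $\mathcal T$ and $\mathcal M$ are independent, \eqref{eq:whole} shows that the right-hand side has expectation at most $(1+\eps)W_1$. This proves \eqref{eq:part}.

\medskip
\noindent{\em Step 3: any hyperedge.} Let $|S|\le D$. Split $S$ into its discarded boxes $S_0$, its boxes $S_1$ that belong to items, and its large boxes $S_2$. The rewards in $S_0$ contribute at most $2\eps v$ to the expected payoff. If $S_2$ is empty, those in $S_1$ contribute at most $W_2$.

Suppose that $|S_2|=t\ge1$. Given $h$, Lemma~\ref{le:sample} shows that $S_2$ is safe with probability at most $\eps^{t-1}u_i$, for each $i\in S_2$. By (a), $\lambda j(h)=A(*,h)$. So the rewards in $S_2$ contribute at most
\[
\sum_{i\in S_2}r_i\,\eps^{t-1}\,\E u_i=t\eps^{t-1}\,\E A(*,h)\le W_1\le W_2.
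\]
Given $h$, the events that $S_1$ is safe and that $S_2$ is safe are independent, and the second has probability at most $\eps$. By \eqref{eq:part}, the rewards in $S_1$ then contribute at most $\eps W_2$.

In both cases the expected payoff of $S$ is at most
\begin{align*}
(1+\eps)W_2+2\eps v&\le\frac{(1+\eps)^2}{(1-3\eps)(1-16\eps)}\,W+3\eps v\\
&\le(1+22\eps)W+3\eps v\le W+25\eps v,
\end{align*}
where we have used $\eps\le10^{-3}$ and $W\le v$.
\hfill $\Box$

\subsection{The algorithm}

It remains to find an estimate $v$ of the right order of magnitude.

\bigskip
\noindent\textit{Proof of Theorem~\ref{th:main}.}
The Hider can trap the first $k$ boxes, and the Searcher can open one of the first $k+1$ boxes uniformly at random. Hence
\[
r_{k+1}/n\le V\le n\,r_{k+1}.
\]
The algorithm starts with $v=2n\,r_{k+1}$ and works in rounds, maintaining the inequality $V\le v/2$.

In each round it builds the reduced game, rounds every payoff down to a multiple of $\eps v$, and solves the resulting matrix game. Let $W$ be the value found. In the reduced game itself, the optimal row strategy guarantees at least $W$, and the optimal column strategy holds every row to at most $W+\eps v$. Lemma~\ref{le:searcher} gives $W\le(1+5\eps)V+\eps v$, so $W+\eps v\le v$ and Lemma~\ref{le:hider} applies with $W+\eps v$ in place of $W$. The two lemmas provide strategies $p$ and $q$ with
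\begin{equation}
\frac{W-\eps v}{1+5\eps}\le\min_{|H|=k}R(p,H)\le V\le\max_{|S|\le D}R(S,q)\le W+26\eps v.
\label{eq:sandwich}
\end{equation}

If $W<v/8$, then \eqref{eq:sandwich} gives $V\le v/4$, and the algorithm halves $v$ and begins another round. If $W\ge v/8$, it stops and returns $p$, $q$ and $W$. The two ends of \eqref{eq:sandwich} are then positive, they enclose $W$, and their ratio is at most
\[
\frac{(1+208\eps)(1+5\eps)}{1-8\eps}=1+O(\eps).
\]

Since $v\ge2V\ge2r_{k+1}/n$ throughout, there are at most $1+2\log_2n$ rounds. In each round, the items and classes are formed with $O(n\log(1/\eps))$ operations once the rounding grids have been listed. After division by $\eps v$, the rounded payoffs are integers between $0$ and $2\eps^{-14}$. Linear programming takes polynomial time, so listing the grids, building and solving the matrix game, and conditioning on the good allocations take $K=2^{O(\eps^{-3})}$ operations. The total is $O(n\log n\log(1/\eps)+K\log n)$. Now $K\log n\le K^2+\log^2n$, while $n\log n\log(1/\eps)$ is at most $n\log^2n$ if $n\ge1/\eps$ and at most a polynomial in $1/\eps$ otherwise. This gives the stated bound.
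\hfill $\Box$

\section{Conclusion}
\label{sec:conclusion}

On the complete hypergraph, with or without an upper limit on the number of boxes opened, the booby trap game can be solved to any fixed relative accuracy with a nearly linear number of operations. Without such a limit, one of three explicit strategies is optimal when $k=n-2$, and reciprocal strategies can fail to be optimal whenever $2\le k\le n-3$.

The dependence on $\eps$ in Theorem~\ref{th:main} is too large for the algorithm to be practical as it stands. The known hardness result comes from number partitioning, so it does not exclude a running time polynomial in both $n$ and $1/\eps$, and we do not know whether this can be achieved. It would also be interesting to find a closed form for $k=n-3$, where Theorem~\ref{th:conj} shows that strategies of a new kind are needed.

\end{document}
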